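\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\sf T}}
\newcommand{\tL}{\widetilde L}
\newcommand{\tk}{\widetilde\kappa}

\title{The Best Phase Transition over All Sensing Matrices\\ via a Connection to Large-Block Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider signals made of blocks of length $B$, of which a fraction $\eps$ are nonzero. With iid Gaussian measurements, the group LASSO has its phase transition at the undersampling ratio $\delta=M_B(\eps)$, the minimax MSE of block soft thresholding. We ask how far this transition can be moved by changing the matrix.

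Let $\delta^*_B(\eps)$ be the best transition of the group LASSO over \emph{all} distributions of the matrix, for noiseless recovery of each fixed signal with high probability. We prove that, for all $B$ and $\eps$ and an absolute constant $C$,
\[
2\eps-\eps^2\;\le\;\delta_B^*(\eps)\;\le\;(2\eps-\eps^2)\Big(1+C\sqrt{\log(2B)/B}\Big).
\]
The curve $2\eps-\eps^2$ is the large-block limit of the minimax MSE. The lower bound holds for every nonrandom block-separable convex penalty with its unique minimum at zero. For very sparse signals the upper bound requires matrices with dependent entries.

We also show that no matrix improves on the denoising formula in two limits. For fixed $\eps$ and $B\to\infty$, we have $\delta_B^*=M_B+o(1/B)$. For fixed $B$ and $\eps\to1$, we have $1-\delta_B^*\sim 1-M_B$. The exact value of $\delta^*_B(\eps)$ at fixed $(B,\eps)$ remains open.
\end{abstract}

\noindent Group LASSO. Block Sparsity. Minimax Risk of Block Thresholding. Design of Sensing Matrices. Convex Penalization.

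\section{Introduction}

An unknown sparse vector $x_0\in\R^N$ is observed through $n<N$ linear measurements $Ax_0$, and is reconstructed by convex optimization. When $A$ has iid Gaussian entries, the necessary ratio $\delta=n/N$ is known exactly. Donoho, Johnstone and Montanari \cite{DJM} identified it with the minimax mean squared error (MSE) of an associated denoiser.

The same ratio has since been found for many other matrices. Such results show that a given matrix does as well as a Gaussian one. They leave open whether another matrix, or another convex penalty, does better. This matters for the interpretation of the formula. For instance, \cite{DJM} finds that with large blocks the convex method needs $\delta=2\eps-\eps^2$, whereas James--Stein shrinkage approaches the ideal $\delta=\eps$. The gap might be an artifact of the matrix. We show that it is not.

\subsection{Signal models and convex reconstruction}

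Let $N=pB$ and write $x=(x_1,\dots,x_p)$ with blocks $x_i\in\R^B$. Subscripts on vectors and matrices refer to blocks. We use $|\cdot|$ for the Euclidean norm of a block, and $\|\cdot\|$ for that of a long vector and for the operator norm. Throughout, $\eps\in(0,1)$ is the fraction of nonzero blocks and $\zeta=1-\eps$.

A \emph{separable penalty} is a function $J(x)=\sum_iJ_i(x_i)$, where each $J_i:\R^B\to\R$ is convex and has its unique minimum at $0$. It defines the program
\[
(P_J)\qquad \text{minimize } J(x)\quad\text{subject to } Ax=Ax_0 .
\]
The program \emph{succeeds} if $x_0$ is its unique solution. The group LASSO is the case $J(x)=\|x\|_{2,1}=\sum_i|x_i|$. For $B=1$ it is $\ell_1$ minimization.

\subsection{Denoising and minimax MSE}

Let $g\sim{\sf N}(0,I_B)$. The minimax MSE per coordinate of block soft thresholding is
\begin{equation}\label{eq:MB}
M_B(\eps)=\frac1B\inf_{\tau\ge0}\Big\{\eps(B+\tau^2)+\zeta\,\E(|g|-\tau)_+^2\Big\},
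\end{equation}
and it tends to $M_\infty(\eps)\equiv2\eps-\eps^2$ as $B\to\infty$ \cite[Section 3]{DJM}. The curve $M_1$ is the Donoho--Tanner transition.

Put $\theta_B=(\E|g|)^2/B$. Then $\theta_1=2/\pi$, $\theta_B\ge1-1/B$, and $\theta_B=1-1/(2B)+O(B^{-2})$. Dropping the positive part in \eqref{eq:MB} and taking $\tau=\zeta\E|g|$ gives
\begin{equation}\label{eq:MBup}
M_B(\eps)\le1-\theta_B\zeta^2\le M_\infty(\eps)+\zeta^2/B .
\end{equation}
In relative terms the convergence to $M_\infty$ is not uniform. For each $B$, the ratio $M_B(\eps)/M_\infty(\eps)$ diverges as $\eps\to0$.

\subsection{Phase transition for the best matrix}

\begin{definition}
Fix $B$ and $\eps$. The ratio $\delta$ is \emph{achievable} if there are random $n\times N$ matrices, with arbitrary laws and $\limsup_{p\to\infty}n/N\le\delta$, such that
\[
\inf_{x_0}\ \mathbb P\{\text{the group LASSO succeeds at }x_0\}\to1 .
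\]
The infimum is over vectors with at most $\eps p$ nonzero blocks. Let $\delta_B^*(\eps)$ be the infimum of the achievable ratios. Define $\delta_B^{\rm sep}(\eps)$ in the same way, allowing any nonrandom separable penalty at each $p$.
\end{definition}

Gaussian matrices give $\delta_B^{\rm sep}\le\delta_B^*\le M_B$. Our main result shows that the large-block minimax MSE governs the best matrix at every block size.

\begin{theorem}[Phase transition formula for the best matrix]\label{thm:main}
There is an absolute constant $C$ such that, for all $B\ge1$ and $\eps\in(0,1)$,
\[
M_\infty(\eps)\le\delta_B^{\rm sep}(\eps)\le\delta_B^*(\eps)\le M_\infty(\eps)\Big(1+C\sqrt{\log(2B)/B}\Big).
\]
\end{theorem}

\subsection{This paper}

The lower bound in Theorem \ref{thm:main} is proved in Section \ref{sec:conv} and the upper bound in Section \ref{sec:sparse}. Sections \ref{sec:large} and \ref{sec:dense} prove two finer converses.

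\begin{theorem}[Large blocks]\label{thm:large}
For fixed $\eps\in(0,1)$ and $B\to\infty$,
\[
\delta_B^*(\eps)=2\eps-\eps^2+\frac{(1-\eps)^2}{2B}+o(1/B)=M_B(\eps)+o(1/B).
\]
\end{theorem}

\begin{theorem}[Dense signals]\label{thm:dense}
For fixed $B\ge1$ and $\eps\to1$,
\[
1-\delta_B^*(\eps)\sim\theta_B(1-\eps)^2\sim1-M_B(\eps).
\]
\end{theorem}

One way to read these results is through the ratio $(\delta_B^*-M_\infty)/(M_B-M_\infty)$. It measures how much of the Gaussian excess over $M_\infty$ is unavoidable. The ratio tends to $1$ for large blocks, to $1$ for dense signals, and to $0$ as $\eps\to0$ at fixed $B$.

\subsection{Contributions}

\begin{enumerate}
\item \emph{A sharp barrier for separable convex penalties.} No matrix and no fixed separable penalty gets below $2\eps-\eps^2$. The James--Stein curve of \cite{DJM} is at most $\eps+2/B$. Once $B>2/(\eps\zeta)$, it therefore lies below the transition of every such method, whatever matrix that method uses.
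\item \emph{The denoising formula as a converse.} In Theorems \ref{thm:large} and \ref{thm:dense} the Gaussian constant $\theta_B$ appears although nothing is assumed about the matrix. In particular the Donoho--Tanner curve is optimal to leading order at its dense end.
\item \emph{The exact leading constant for very sparse signals.} A signal with $k$ nonzero blocks is recovered from $2kB+O(k\sqrt{B\log 2B})$ measurements, however many blocks there are. The constant $2$ cannot be lowered.
\end{enumerate}

We do not determine $\delta_B^*(\eps)$ at fixed $(B,\eps)$. It is natural to conjecture that it equals $M_B(\eps)$ on a whole interval of $\eps$. The constant $C$ is large, and we make no claim about stability under noise.

\subsection{Related literature}

The Gaussian transition was found in \cite{Don,DT} for $B=1$ and in \cite{Sto} for blocks. The link with denoising \cite{DJM} was proved for general convex penalties in \cite{ALMT,OH}, following \cite{CRPW}. The same transition has been observed or proved for other ensembles in \cite{MJGD,BLM,OT,DSL,Proj}. Celentano and Montanari \cite{CM} prove barriers for convex penalties under Gaussian designs.

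Lower bounds for all matrices, of order $k\log(N/k)$, are known when all signals must be recovered at once \cite{LN}, or when recovery must be stable \cite{DIPW}. Neither requirement is made here. For $\ell_1$ minimization our question concerns the number of faces of a centrally symmetric polytope. Novik \cite{Nov} surveys this subject, including the constructions of Barvinok, Lee and Novik and the upper bounds of Adin and Stanley. A saddle-point evaluation of those upper bounds also points to the curve $2\eps-\eps^2$, so we claim no novelty for that special case of Theorem \ref{thm:conv}.

The inequality in Lemma \ref{lem:jensen} is a leave-one-out convexity argument of the kind used by Mourtada \cite{Mou} for least squares. It is related to the extremal role of the MANOVA spectrum studied by Haikin, Zamir and Gavish \cite{HZG}. Our construction borrows two ideas: resolving hash collisions in successive rounds \cite{GLPS}, and dual certificates with a quadratic peak at each support point \cite{CF}.

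\section{Block-separable penalties}\label{sec:conv}

If $x_0$ solves $(P_J)$, then the row space of $A$ contains a subgradient of $J$ at $x_0$. We call it a \emph{certificate}. Its values on the support are prescribed, and its other blocks are bounded. We show that, with too few rows, any interpolant of the prescribed values is too long.

\subsection{Interpolation on a random support}

Only the row space of $A$ matters. We may thus assume $AA^\T=I_n$, and we put $P=A^\T A$ and $\delta=n/N$. For $S\subseteq[p]$ and $\kappa\in(0,1]$, define
\[
Q=(\kappa I+P_{SS})^{-1},\qquad L=P_{\cdot S}Q,\qquad \Pi=P-P_{\cdot S}QP_{S\cdot},\qquad H_j=\kappa I+\Pi_{jj}(S\setminus j).
\]
We display the argument of these matrices only when it differs from $S$.

\begin{lemma}\label{lem:id}
\begin{enumerate}
\item[(a)] $0\preceq\Pi\preceq I$ and $\tr\Pi=n-B|S|+\kappa\tr Q$.
\item[(b)] For $j\notin S$,
\[
Q_{jj}(S\cup j)=H_j^{-1},\qquad L_{\cdot j}(S\cup j)=\Pi_{\cdot j}H_j^{-1},\qquad \Pi(S\cup j)=\Pi-\Pi_{\cdot j}H_j^{-1}\Pi_{j\cdot}.
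\]
\item[(c)] Let $v$ be in the row space, with $v_S=u$. Put $w=v-Lu$ and $\Delta=\|v\|^2-u^\T Qu$. Then $\|w\|^2\le\Delta$, and $\langle z,w\rangle^2\le\Delta\,z^\T\Pi z$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Pi=A^\T RA$ with $R=(I+A_SA_S^\T/\kappa)^{-1}$, which gives (a). Part (b) is block inversion.

For (c), write $v=A^\T\lambda$. The quadratic function $\|\lambda\|^2+\|A_S^\T\lambda-u\|^2/\kappa$ equals $\|v\|^2$ at this $\lambda$. Its minimum is $u^\T Qu$, attained at $\lambda_0=A_SQu$. Hence $\Delta=(\lambda-\lambda_0)^\T R^{-1}(\lambda-\lambda_0)$, while $w=A^\T(\lambda-\lambda_0)$. Now use $R\preceq I$ and Cauchy--Schwarz.
\end{proof}

From now on $S$ contains each index independently with probability $\eps$, and $Z$ is its complement. Define
\[
y=\frac1N\E\tr Q,\qquad s=\frac1N\sum_j\E\tr H_j,\qquad \Gamma=\frac1N\sum_j\E\tr\big[(H_j-sI)^2H_j^{-1}\big].
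\]

\begin{lemma}\label{lem:jensen}
We have $y=\eps/s+\eps\Gamma/s^2$ and $\zeta s\le\delta-\eps+\kappa(1+y)$. In particular,
\begin{equation}\label{eq:jensen}
\eps\zeta\le y\,\big(\delta-\eps+\kappa(1+y)\big).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $H_j$ is independent of the event $\{j\in S\}$. By Lemma \ref{lem:id}(b), $y=\eps N^{-1}\sum_j\E\tr H_j^{-1}$. Expanding the square in $\Gamma$ gives the identity. By the same independence and Lemma \ref{lem:id}(a),
\[
\zeta(s-\kappa)N=\E\sum_{j\in Z}\tr\Pi_{jj}\le\E\tr\Pi=(\delta-\eps+\kappa y)N.\qedhere
\]
\end{proof}

\subsection{A lower bound for every matrix}

\begin{theorem}\label{thm:conv}
Let $J$ be a separable penalty and $\gamma\in(0,1]$. There is a law $\nu$ with independent blocks, each nonzero with probability $\eps$, with the following property. For every matrix with $n\le(2\eps-\eps^2-\gamma)N$ rows,
\[
\nu\{x_0:\ x_0\text{ solves }(P_J)\}\le C/(\gamma^4p),
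\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
\emph{The law.} Let $U_i$ be the set of gradients $\nabla J_i(x)$ at points of differentiability with $0<|x|\le1$. It is bounded, and its closed convex hull $K_i$ contains $\partial J_i(0)$ \cite[Theorem 25.6]{Roc}. The set $K_i$ has nonempty interior. Otherwise $J_i$ would be affine on a segment centered at $0$, contradicting uniqueness of the minimum.

The Kiefer--Wolfowitz theorem \cite{KW}, applied to the vectors $(1,v)$, gives a finitely supported law on $\overline{U_i}$ whose mean $c_i$ and covariance $\Sigma_i\succ0$ satisfy $|\Sigma_i^{-1/2}(v-c_i)|^2\le B$ on $K_i$. Moving its atoms slightly, we get a law on $U_i$ whose mean and covariance satisfy
\[
|\Sigma_i^{-1/2}(v-c_i)|^2\le(1+\gamma/2)B\qquad\text{for all }v\in K_i .
\]
For $i\in S$, draw block $i$ of $x_0$ so that its gradient has this law. Set the other blocks to zero.

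\emph{A necessary condition.} Suppose that $v$ is a certificate, and put $\xi_i=\Sigma_i^{-1/2}(v_i-c_i)$. Then $\|\xi\|^2\le(1+\gamma/2)N$. The blocks of $\xi_S$ are functions of $x_0$ alone. Given $S$, they are independent and centered, with covariance $I$.

The vector $\xi$ lies in a nonrandom affine space $b+V$, where $b\perp V$ and $\dim V\le n$. We may assume $\|b\|^2\le2N$, since otherwise there is never a certificate. Apply Lemma \ref{lem:id}(c) to $\xi-b$, with $V$ as the row space and $\kappa=\gamma/8$. This gives
\begin{equation}\label{eq:nec}
Y\equiv\xi_S^\T Q\xi_S-2b_S^\T Q\xi_S\le\|\xi-b\|^2\le(1+\gamma/2)N .
\end{equation}

\emph{The condition rarely holds.} We have $\E[Y\mid S]=\tr Q$, so $\E Y=yN$. If $y\le1+\gamma$, then \eqref{eq:jensen} gives $\eps\zeta\le(1+\gamma)(\eps\zeta-5\gamma/8)_+$. This is impossible because $\eps\zeta\le1/4$. Hence $\E Y>(1+\gamma)N$.

By eigenvalue interlacing, adding a block to $S$ changes $\tr Q$ by at most $B/\kappa$. The Efron--Stein inequality gives ${\rm Var}(\tr Q)\le pB^2/\kappa^2$. Given $S$, the block-diagonal, off-diagonal and linear parts of $Y$ have variances at most $4pB^2/\kappa^2$, $2N/\kappa^2$ and $8N/\kappa^2$. Thus ${\rm Var}\,Y\le CpB^2/\gamma^2$, and Chebyshev's inequality bounds the probability of \eqref{eq:nec}.
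\end{proof}

Apply the theorem with $\eps-p^{-1/4}$ in place of $\eps$. The signal then has at most $\eps p$ nonzero blocks with probability tending to one. Averaging over the matrix proves $\delta_B^{\rm sep}\ge M_\infty$. The law $\nu$ depends on $J$, so the theorem does not cover a penalty drawn at random after the signal is fixed.

The same averaging gives the starting point of the next two sections. Let $g_j\sim{\sf N}(0,I_B)$ be independent, and give the signal the blocks $u_j=g_j/|g_j|$ for $j\in S$. If $\delta<1$ is achievable, there are \emph{nonrandom} matrices for which the group LASSO succeeds on this signal with probability tending to one. After adding rows, we may assume that they have full rank and $n/N\to\delta$. The shift by $p^{-1/4}$ vanishes in all the limits below, and we omit it.

\section{Large blocks}\label{sec:large}

We prove Theorem \ref{thm:large}. By \eqref{eq:MBup}, only the lower bound is needed. We first show that a nearly optimal matrix couples its blocks weakly. The block lengths of the interpolant $Lu$ then fluctuate like those of Gaussian vectors. A certificate must remove these fluctuations, and we compute the cost of doing so.

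Fix $\eps$ and an achievable $\delta\le M_\infty+1/B$. In this section constants depend only on $\eps$. We take $B$ large, and $p$ large depending on $B$. The symbol $o(1)$ refers to $B\to\infty$ after $p\to\infty$.

\subsection{Consequences of near optimality}

Take $\kappa=B^{-2}$ and $v^0=Lu$. On the success event, let $v$ be the shortest certificate, so that $v_S=u$ and $|v_i|\le1$. Off this event put $v=0$. Let $w=v-v^0$. Each sum over blocks below has second moment at most $C_Bp^2$. The failure event therefore contributes negligibly to its mean as $p\to\infty$.

For $i\in Z$ define
\[
e_i=\frac{\|H_i-sI\|_F}{\sqrt B}\le2,\qquad l_{ij}=\frac{\|L_{ij}\|_F^2}B\ \ (j\in S),\qquad l_i=\sum_{j\in S}l_{ij}=\E[\,|v_i^0|^2\mid S\,].
\]
On success, $u^\T Qu\le\|v\|^2\le p$. Also $\E\,u^\T Qu=yp$. Thus $\limsup_py\le1$, and Lemma \ref{lem:jensen} gives
\[
|1-y|+|s-\eps|+\Gamma\le C/B .
\]
On success, both $\|w\|^2$ and $\sum_i(1-|v_i|^2)$ are at most $p-u^\T Qu$. Together with $H_i\preceq2I$, this yields
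\begin{equation}\label{eq:near}
\E\|w\|^2\le\frac{Cp}B,\qquad\E\sum_{i\in Z}e_i^2\le\frac{Cp}B,\qquad\E\sum_{i\in Z}l_i=(\zeta+o(1))p .
\end{equation}

We also need an approximation to $L$ with small operator norm. Define $\tL$ and $\widetilde y$ using $\tk=1/\log B$ in place of $\kappa$. By \eqref{eq:jensen}, $\widetilde y\ge1-C\tk$. For an eigenvalue $\lambda$ of $P_{SS}$, the number $a=(\lambda+\kappa)^{-1}-(\lambda+\tk)^{-1}$ satisfies $\lambda a^2\le a$. Since $P_{S\cdot}P_{\cdot S}=P_{SS}$, we get
\begin{equation}\label{eq:tilde}
\E\|L-\tL\|_F^2\le(y-\widetilde y)N\le C\tk N,\qquad\|\tL\|^2\le1/\tk .
\end{equation}

\subsection{Weak coupling between blocks}

For distinct $i,j\in Z$ put $r_{ij}=\|\Pi_{ij}\|_F^2/B$. Since $\Pi^2\preceq I$, we have $\sum_jr_{ij}\le1$.

\begin{lemma}\label{lem:weak}
\begin{enumerate}
\item[(a)] $\E\sum_{i\ne j\in Z}r_{ij}^2\le CpB^{-1/2}$.
\item[(b)] Let $t_{ij}\ge0$, for $i\in Z$ and $j\in S$, be functions of $S$ with $\sum_jt_{ij}\le1$. Then $\E\sum_{i,j} t_{ij}l_{ij}\le CpB^{-1/4}$.
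\end{enumerate}
\end{lemma}
\begin{proof}
We use the switching identity
\begin{equation}\label{eq:switch}
\eps\,\E\sum_{j\notin S}F(j,S\cup j)=\zeta\,\E\sum_{j\in S}F(j,S).
\end{equation}

(a) By Lemma \ref{lem:id}(b) and $H_j\preceq2I$, adding $j$ to $S$ lowers $\tr H_i/B$ by at least $r_{ij}/2$. Hence $r_{ij}\le2e_i+2e_i(S\cup j)$. The same lemma gives $r_{ij}\le4l_{ij}(S\cup j)$. Therefore
\[
\sum_jr_{ij}^2\le2e_i+8\sum_{j\in Z\setminus i}l_{ij}(S\cup j)\,e_i(S\cup j).
\]
By \eqref{eq:switch}, the sum in (a) has mean at most $C\,\E\sum_{i\in Z}(1+l_i)e_i$. Now use $l_i\le2+2\E[|w_i|^2\mid S]$, the bound $e_i\le2$, and \eqref{eq:near}.

(b) By \eqref{eq:switch}, it suffices to bound the mean of $\sum_{i\ne j\in Z}t_{ij}(S\cup j)\,l_{ij}(S\cup j)$. We have
\[
l_{ij}(S\cup j)\le\frac{2r_{ij}}{s^2}+\frac2B\big\|\Pi_{ij}(H_j^{-1}-s^{-1}I)\big\|_F^2 .
\]
Switching back shows that $\E\sum t_{ij}(S\cup j)^2\le Cp$. By (a) and Cauchy--Schwarz, the first term contributes at most $CpB^{-1/4}$. For the second, use $t_{ij}\le1$ and $(\Pi^2)_{jj}\preceq H_j$. Its sum over $i$ is at most $2\tr[(H_j-sI)^2H_j^{-1}]/(s^2B)$, so it contributes at most $C\Gamma p\le Cp/B$.
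\end{proof}

\subsection{The cost of fluctuating block lengths}

For $i\in Z$, let $L_i$ and $\tL_i$ denote the $i$th block rows. Let $T^i$ be the orthogonal projection onto the right singular vectors of $\tL_i$ with squared singular value at least $\tk$. It has rank at most $B$.

We can write $T^i=O_i^\T O_i$ with $O_i=C_i\tL_i$, where $C_i$ is a $B\times B$ matrix of norm at most $\tk^{-1/2}$. The matrix $O$ obtained by stacking the $O_i$ has $\|O\|\le1/\tk$. With $g=(g_j)_{j\in S}$, define
\[
\psi_i=\frac{g^\T T^ig-\tr T^i}{\sqrt B},\qquad\phi_i=\frac{\psi_i}{2\eps\sqrt B},\qquad z_i=\phi_iv_i^0\qquad(i\in Z),
\]
and set these quantities to zero on $S$.

\begin{lemma}\label{lem:gain}
$\displaystyle\E\sum_i\phi_i(|v_i^0|^2-1)\ge(1-o(1))\frac{\zeta p}{\eps B}$.
\end{lemma}
\begin{proof}
Fix $S$ and $i\in Z$, and write $T=T^i$ and $G=L_i^\T L_i$. We have $\E g_ju_j^\T=\sqrt{\theta_B/B}\,I$. Together with the fourth moments of the uniform law on the sphere, this gives
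\[
{\rm Cov}(g^\T Tg,u^\T Gu)=\frac{2\theta_B}B\sum_{j\ne j'}\langle T_{jj'},G_{jj'}\rangle+\frac2{B+2}\sum_j\Big(\langle T_{jj},G_{jj}\rangle-\frac{\tr T_{jj}\tr G_{jj}}B\Big).
\]
Both $\langle T,G\rangle$ and $\sum_j\langle T_{jj},G_{jj}\rangle$ lie in $[0,Bl_i]$. With $t_{ij}=\tr T_{jj}/B$, the covariance is thus at least
\[
\frac2B\langle T,G\rangle-2\sum_jt_{ij}l_{ij}-\frac{Cl_i}B .
\]
By the choice of $T$,
\[
\langle T,G\rangle=Bl_i-\|L_i(I-T)\|_F^2\ge Bl_i-2\|L_i-\tL_i\|_F^2-2\tk B .
\]
Sum over $i$ and apply \eqref{eq:near}, \eqref{eq:tilde} and Lemma \ref{lem:weak}(b). The expected sum of the covariances is at least $(2\zeta-o(1))p$. Since $\E[\phi_i\mid S]=0$, dividing by $2\eps B$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:cost}
$\displaystyle\E\,z^\T\Pi z\le(1+o(1))\frac{\zeta p}{2\eps B}$.
\end{lemma}
\begin{proof}
We must show that the vector with blocks $f_i=\psi_iv_i^0$ satisfies $\E f^\T\Pi f\le(2\eps\zeta+o(1))p$. As $0\preceq\Pi\preceq I$, we may alter $f$ by any vector of mean square norm $o(1)p$.

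\emph{Reduction to a Gaussian polynomial.} Write
\[
v_i^0-\tL_ig/\sqrt B=L_i(u-g/\sqrt B)+(L_i-\tL_i)g/\sqrt B .
\]
Given $S$, both terms are sums of independent symmetric vectors. By Khintchine's inequality, their squared $L^4$ norms are at most $Cl_i/B$ and $C\|L_i-\tL_i\|_F^2/B$. Also $\E[\psi_i^4\mid S]\le C$. We may therefore replace $f_i$ by $\psi_i\tL_ig/\sqrt B$.

This cubic polynomial has linear Hermite component $2\tL_iT^ig/B$, whose mean square is at most $4/(\tk B)$. We discard it, and keep the name $f_i$ for the third-order component. Wick's formula gives
\begin{equation}\label{eq:wick}
\E[f_if_j^\T\mid S]=\frac2{B^2}\|O_iO_j^\T\|_F^2\,\tL_i\tL_j^\T+\frac4{B^2}\tL_iT^jT^i\tL_j^\T .
\end{equation}
It remains to pair \eqref{eq:wick} with $\Pi_{ij}$ and sum over $i,j\in Z$.

\emph{The second term.} We have $\|\tL_iT^jT^i\tL_j^\T\|_F\le\|O_iO_j^\T\|_F/\tk$. Its total contribution is at most
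\[
\frac{4\|\Pi\|_F\|OO^\T\|_F}{\tk B^2}\le\frac{4p}{\tk^3B}=o(1)p .
\]

\emph{The first term, for $i\ne j$.} Put $c_{ij}=\|O_iO_j^\T\|_F^2/B\le1$ and $k_{ij}=\|\tL_i\tL_j^\T\|_F^2/B$. Both arrays have row sums at most $\tk^{-2}$. By H\"older's inequality the contribution is at most
\[
2\sum_{i\ne j}c_{ij}\sqrt{r_{ij}k_{ij}}\le2\Big(\sum c_{ij}^4\Big)^{1/4}\Big(\sum r_{ij}^2\Big)^{1/4}\Big(\sum k_{ij}\Big)^{1/2}.
\]
By Lemma \ref{lem:weak}(a), its mean is at most $Cp\,\tk^{-3/2}B^{-1/8}=o(1)p$.

\emph{The first term, for $i=j$.} Since $c_{ii}\le1$ and $\Pi_{ii}\preceq H_i$, the contribution of $i$ is at most
\[
\frac2B\langle H_i,\tL_i\tL_i^\T\rangle\le\frac{2s\|\tL_i\|_F^2}B+\frac{2e_i}{\tk}.
\]
By \eqref{eq:near} and \eqref{eq:tilde}, the sum has mean at most $(2\eps\zeta+o(1))p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $a=B^{-1/4}$ and ${\cal E}=\sum_i|\phi_i|(1+|w_i|^2)\mathbf 1\{|\phi_i|>a\}$. A chi-square tail bound gives $\mathbb P\{|\phi_i|>a\}\le2e^{-c\sqrt B}$. The moments of $\phi_i$ and $w_i$ grow at most polynomially in $B$. Hence $\E\,{\cal E}=o(1/B)p$.

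On success, multiply each inequality $1-|v_i|^2\ge0$ by $1+\phi_i$ and sum. Substituting $v=v^0+w$ and using Lemma \ref{lem:id}(c), we get
\begin{align*}
p-u^\T Qu&\ge\sum_i\phi_i(|v_i^0|^2-1)+(1-a)\Delta+2\langle z,w\rangle-{\cal E}\\
&\ge\sum_i\phi_i(|v_i^0|^2-1)-\frac{z^\T\Pi z}{1-a}-{\cal E}.
\end{align*}
Here ${\cal E}$ absorbs the blocks with $|\phi_i|>a$. Lemmas \ref{lem:gain} and \ref{lem:cost} now give $1-y\ge\zeta/(2\eps B)-o(1/B)$. By \eqref{eq:jensen},
\[
\delta-\eps+3B^{-2}\ge\frac{\eps\zeta}y\ge\eps\zeta+\frac{\zeta^2}{2B}-o(1/B).
\]
Since $\eps+\eps\zeta=M_\infty(\eps)$, this is the required bound.
\end{proof}

\section{Dense signals}\label{sec:dense}

When few blocks vanish, the projection of the signal onto the null space is an almost optimal descent direction. We need two facts about vectors in $\R^B$.

First, a centered Gaussian vector $G$ satisfies
\begin{equation}\label{eq:gauss}
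(\E|G|)^2\le\theta_B\,\E|G|^2 .
\end{equation}
Indeed, $\E|G|$ is a concave symmetric function of the eigenvalues of the covariance. At fixed trace it is largest when they are equal.

Second, there is a function $\omega_B(t)$, tending to $0$ as $t\to0$, with the following property. Take a sum of independent centered vectors, each bounded by $t$, with total mean square at most $1$. Its Wasserstein-$1$ distance from the Gaussian vector with the same covariance is at most $\omega_B(t)$. This follows from the Lindeberg--Feller theorem, applied along subsequences on which the covariance converges.

\begin{proof}[Proof of Theorem \ref{thm:dense}]
By \eqref{eq:MBup}, it suffices to bound $\beta=1-\delta$ from above for achievable $\delta<1$. Theorem \ref{thm:conv} gives $\beta\le\zeta^2$. We suppress terms that vanish as $p\to\infty$.

Extend $u$ by zero off $S$, and put $h=P^\perp u$ with $P^\perp=I-P$. Since $Ah=0$, success implies
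\[
F\equiv\sum_{i\in Z}|h_i|-\langle u,h\rangle\ge0 .
\]
We have $|F|\le2p$ and $\E\langle u,h\rangle=\eps\beta p$. Therefore
\begin{equation}\label{eq:dense}
\eps\beta\le\frac\zeta p\sum_i\E[\,|h_i|\mid i\in Z\,].
\end{equation}

Let $a_i=\tr P^\perp_{ii}/B=\sum_j\|P^\perp_{ij}\|_F^2/B$, so that $\sum_ia_i=\beta p$. Call $i$ \emph{heavy} if $a_i>\zeta$, and \emph{light} otherwise. At most $\zeta p$ indices are heavy. The $i$th summand in \eqref{eq:dense} is at most $\sqrt{a_i}$, so the heavy summands total at most $p\sqrt{\zeta\beta}$.

For light $i$, put $b_i=\sum_{j\ \rm heavy}\|P_{ij}^\perp\|_F^2/B$. Given $i\in Z$, write $h_i=Y+Y'$, where $Y$ collects the light terms $P^\perp_{ij}u_j$ and $Y'$ the heavy ones. These vectors are independent and symmetric, with mean squares at most $a_i-b_i$ and $b_i$.

Each term of $Y$ is bounded by $\|P^\perp_{ii}\|^{1/2}\|P^\perp_{jj}\|^{1/2}\le B\sqrt{\zeta a_i}$. Replacing $Y$ by a Gaussian vector $G$ with the same covariance thus changes the mean of $|h_i|$ by at most $\omega_B(B\sqrt\zeta)\sqrt{a_i}$.

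Let $\xi$ be an independent scalar standard Gaussian. Use the symmetry of $Y'$ and Jensen's inequality in $|\xi|$, and then apply \eqref{eq:gauss} conditionally on $Y'$. This gives
\[
\E|G+Y'|\le\E\big|G+\sqrt{\pi/2}\,\xi Y'\big|\le\sqrt{\theta_B\big(a_i-b_i+\tfrac\pi2b_i\big)}\le\sqrt{\theta_B(a_i+b_i)} .
\]
Since $\sum_ib_i\le\sum_{j\ \rm heavy}a_j$, we have $\sum_{i\ \rm light}(a_i+b_i)\le\beta p$. Cauchy--Schwarz in \eqref{eq:dense} now yields
\[
\eps\beta\le\zeta\sqrt\beta\,\Big(\sqrt{\theta_B}+\omega_B(B\sqrt\zeta)+\sqrt\zeta\Big).
\]
Hence $\beta\le(\theta_B+o(1))\zeta^2$ as $\zeta\to0$.
\end{proof}

\section{Very sparse signals}\label{sec:sparse}

With an iid matrix, every zero block adds to the denoising risk. We correlate the columns, so that a whole group of zero blocks costs about as much as one. In this section all constants are absolute.

\begin{theorem}\label{thm:design}
For all $B\ge1$ and $1\le k\le p$, there is a random matrix with
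\[
n\le2kB+Ck\sqrt{B\log(2B)}
\]
rows with the following property. For each $x_0$ with at most $k$ nonzero blocks, the group LASSO succeeds with probability at least $1-3/k$.
\end{theorem}

\subsection{From denoising risk to recovery}

We use Gordon's theorem \cite{Gor} in the following form; see \cite[Section 3]{CRPW}. Let ${\cal C}$ be a closed cone, and let $G$ have $n$ rows of iid standard Gaussian entries. Put $\mathsf w=\E\sup\{\langle g,f\rangle:f\in{\cal C},\ \|f\|=1\}$, where $g$ is standard Gaussian. If $t\ge0$ and $\sqrt{n-1}\ge\mathsf w+t$, then $\ker G\cap{\cal C}=\{0\}$ with probability at least $1-e^{-t^2/2}$.

\begin{lemma}\label{lem:gordon}
Let $\Phi:\R^N\to\R^{N'}$ be linear and injective, and let $\tau\ge0$. Suppose that a vector $X=X(g)$ always satisfies $\Phi^\T X\in\tau\,\partial\|x_0\|_{2,1}$, and that $\E\|g-X\|^2\le{\cal R}$. If $\sqrt{n-1}\ge\sqrt{\cal R}+\sqrt k$, then the group LASSO with $A=G\Phi$ succeeds with probability at least $1-e^{-k/2}$.
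\end{lemma}
\begin{proof}
Let ${\cal C}$ be the cone of vectors having nonpositive inner product with every value of $X$. Then $\mathsf w\le\sqrt{\cal R}$. If the program fails, there is $h\ne0$ with $Ah=0$ and $\|x_0+h\|_{2,1}\le\|x_0\|_{2,1}$. The vector $\Phi h$ is then a nonzero element of $\ker G\cap{\cal C}$.
\end{proof}

Taking $\Phi=I$, and $X$ the point of $\tau\,\partial\|x_0\|_{2,1}$ nearest to $g$, recovers the known bound $\delta_B^*\le M_B$.

\subsection{The matrix}

Set $D=34$, $q=2^{33}$, $m=kB^4$ and $\gamma=1/(2\sqrt B)$. Choose $K\ge1$ with $mq^K\ge kp^2$. Give each $j\in[p]$ an independent uniform label $(\omega_0,\dots,\omega_K)\in[m]\times[q]^K$. The labels are distinct with probability at least $1-1/k$.

A \emph{cell} of level $\ell$ is a prefix $(\omega_0,\dots,\omega_\ell)$. It contains the indices whose labels begin with that prefix. Cells of level $0$ are \emph{roots}. We write $c_\ell(j)$ for the cell of level $\ell$ containing $j$.

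By a volume argument, the unit ball of $\R^{33}$ contains points $a_1,\dots,a_q$ at mutual distance at least $1/2$. Attach to each index $j$ the vectors
\[
b_j=7\sum_{\ell=1}^K8^{-\ell}a_{\omega_\ell(j)},\qquad d_j=\frac{(1,b_j)}{\sqrt{1+|b_j|^2}}\in\R^D .
\]
We have $|b_j|\le1$. If the labels of $i$ and $j$ first differ at level $\ell\ge1$, then $|b_i-b_j|\ge\frac32 8^{-\ell}$. Consequently
\begin{equation}\label{eq:angle}
1-\langle d_i,d_j\rangle^2\ge\tfrac14|b_i-b_j|^2\ge\tfrac12\,64^{-\ell}.
\end{equation}

Let $\alpha_0=1$ and $\alpha_\ell=\gamma\,256^{-\ell}/20$ for $\ell\ge1$. The map $\Phi$ assigns to each cell $c$ of level $\ell$ the $B\times D$ matrix
\[
(\Phi x)_c=\alpha_\ell\sum_{j\in c}x_jd_j^\T .
\]
It is injective when the labels are distinct. Our matrix is $A=G\Phi$. The adjoint of $\Phi$ is given by
\[
(\Phi^\T X)_j=W_jd_j,\qquad W_j=\sum_{\ell=0}^K\alpha_\ell X_{c_\ell(j)} .
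\]

\subsection{The certificate}

Fix distinct labels. Let $S$ be the support of $x_0$, and put $u_i=x_{0,i}/|x_{0,i}|$ for $i\in S$. Define
\[
\rho_\ell=\sqrt B+\sqrt D+\sqrt{2\log(B^4(2q)^\ell)},\qquad\tau=\rho_0/(1-\gamma).
\]
Since $\rho_\ell\le(1+1.2\sqrt\ell)\rho_0\le4^\ell\rho_0$, we have
\begin{equation}\label{eq:tail}
\sum_{\ell'\ge\ell}\alpha_{\ell'}\rho_{\ell'}\le\frac{\gamma\tau}{19}\,64^{-\ell}\qquad(\ell\ge1).
\end{equation}

Let $g=(g_c)$ consist of independent standard Gaussian $B\times D$ matrices. Write $[Y]_\rho$ for the matrix $Y$ with its singular values capped at $\rho$. We define $X_c$ according to the type of the cell $c$, whose level is denoted by $\ell$.
\begin{description}
\item[Crowded cells] contain at least two indices of $S$. Set $X_c=0$.
\item[Isolating cells] contain exactly one index $i\in S$, and are roots or have a crowded parent. Set
\[
\alpha_\ell X_c=\tau u_id_i^\T+R_i-E_i,\qquad E_i=\sum_{\ell'>\ell}\alpha_{\ell'}X_{c_{\ell'}(i)} .
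\]
Here $R_i=[(I-u_iu_i^\T)g_c(I-d_id_i^\T)]_{\rho_0}$ if $\ell=0$, and $R_i=0$ otherwise.
\item[Idle cells] are all the others. Set $X_c=[g_c]_{\rho_\ell}$.
\end{description}
Every descendant of an isolating cell is idle, so the definition is not circular.

\begin{lemma}
$\Phi^\T X\in\tau\,\partial\|x_0\|_{2,1}$.
\end{lemma}
\begin{proof}
For $i\in S$ we have $W_i=\tau u_id_i^\T+R_i$, so $W_id_i=\tau u_i$.

For $j\notin S$ we must show $|W_jd_j|\le\tau$. Let $\ell$ be the first level at which $c_\ell(j)$ contains no index of $S$. If $\ell=0$, or if the parent of this cell is crowded, then \eqref{eq:tail} gives $\|W_j\|\le\rho_0+\gamma\tau=\tau$.

Otherwise the parent contains exactly one index $i\in S$. The paths of $i$ and $j$ agree before level $\ell$ and are idle from that level on. Hence $\|W_j-W_i\|\le\frac2{19}\gamma\tau64^{-\ell}$. Put $\sigma^2=1-\langle d_i,d_j\rangle^2$. Since $R_id_i=0$ and $u_i^\T R_i=0$,
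\[
|W_id_j|^2\le\tau^2(1-\sigma^2)+\rho_0^2\sigma^2\le\tau^2(1-\gamma\sigma^2).
\]
By \eqref{eq:angle}, $|W_id_j|\le\tau(1-\frac14\gamma64^{-\ell})$. The claim follows because $2/19<1/4$.
\end{proof}

\subsection{The risk}

\begin{proof}[Proof of Theorem \ref{thm:design}]
We bound $\E\|g-X\|^2$ given the labels.

\emph{Capping.} A standard Gaussian $B\times D$ matrix has norm above $\sqrt B+\sqrt D+t$ with probability at most $e^{-t^2/2}$. Capping at level $\ell$ therefore costs at most $2D/(B^4(2q)^\ell)$ in mean square. There are $mq^\ell$ cells at that level. All the capping, including that in the $R_i$, costs at most $4Dk$.

\emph{Isolating roots.} The matrix $g_c-R_i$ is centered and independent of $E_i$. Apart from capping, its mean square is $B+D-1$. By \eqref{eq:tail}, $\|E_i\|_F\le\gamma\tau$. Each of the at most $k$ isolating roots thus costs at most
\[
B+D+(1+\gamma)^2\tau^2\le2B+C\sqrt{B\log(2B)} .
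\]

\emph{Collisions.} Put $\Lambda=2^{16}$, so that $q=2\Lambda^2$. A crowded cell costs $BD$. An isolating cell of level $\ell\ge1$ costs at most $BD+4\tau^2/\alpha_\ell^2\le CB^2\Lambda^\ell$.

Let $\lambda_{ij}$ be the number of cells containing both $i$ and $j$. There are at most $\sum_{i<j\in S}\lambda_{ij}$ crowded cells. An index $i$ isolated at level $\ell\ge1$ has $\lambda_{ij}=\ell$ for some $j\in S$. The total cost of collisions is therefore at most $CB^2Y$, where
\[
Y=\sum_{i<j\in S}\Lambda^{\lambda_{ij}}\mathbf 1\{\lambda_{ij}\ge1\}.
\]
Under the independent labels, the $\lambda_{ij}$ are pairwise independent, and $\mathbb P\{\lambda_{ij}\ge t\}\le1/(mq^{t-1})$ for $t\ge1$. Hence $\E Y\le\Lambda k/B^4$ and ${\rm Var}\,Y\le\Lambda^2k/B^4$. By Chebyshev's inequality, $Y\le2\Lambda k/B^2$ with probability at least $1-1/k$.

With probability at least $1-2/k$ over the labels, Lemma \ref{lem:gordon} thus applies with ${\cal R}=2kB+Ck\sqrt{B\log(2B)}$. Take $n=1+\lceil(\sqrt{\cal R}+\sqrt k)^2\rceil$, and note that $e^{-k/2}\le1/k$.
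\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound was proved in Section \ref{sec:conv}. If $\eps>B^{-1/2}$, then \eqref{eq:MBup} gives
\[
\delta_B^*\le M_\infty+1/B\le(1+B^{-1/2})M_\infty .
\]
If $\eps\le B^{-1/2}$, Theorem \ref{thm:design} gives $\delta_B^*\le2\eps\,(1+C\sqrt{\log(2B)/B})$. In this range $2\eps\le(1+\eps)M_\infty\le(1+B^{-1/2})M_\infty$, which completes the proof.
\end{proof}

\end{document}
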